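# The Price of Offline Design for Reward Modeling in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for RLHF are trained on comparisons that are usually chosen before any label is seen. In the linear Bradley–Terry model of dimension $d$, such offline selection is known to be nearly optimal on the hardest pool of prompts once the budget $T$ exceeds $d^2$. We ask what it costs on an arbitrary pool: how many offline labels achieve the worst-prompt simple regret that an online algorithm achieves with $T$ labels? For well-conditioned pools with two completions per prompt, the answer is $T+d\sqrt T$, up to logarithmic factors and a constant factor in the regret. This many labels always suffice, and some pools require them. Adaptivity therefore stops giving polynomial savings exactly at $T=d^2$. With $K$ completions per prompt and $T\ge d^2$, we show that $O(T\log K)$ offline labels suffice, which is also tight. None of the upper bounds depends on the number of prompts.

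## 1 Introduction

Learning from human feedback (Christiano et al., 2017) starts from a pool of prompts and completions, of which only a few pairs can be sent to labelers. Choosing all these pairs in advance is much easier to organize than waiting for each label before choosing the next pair. It is natural to ask how much this convenience costs.

Scheid et al. (2024) study offline selection for linear rewards, with the simple regret measured on the worst prompt. For $T\ge d^2$, they show that a G-optimal design has regret $\tilde O(d/\sqrt T)$ however many prompts there are, and that no algorithm does better on a hypercube of completions. This leaves open what happens on other pools, in particular those with few completions per prompt. It also leaves open whether $T\ge d^2$ is a technical condition or marks a change in the problem.

We compare offline and online algorithms on the same pool. For well-conditioned pools, our contributions are the following.

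- With two completions per prompt, $\tilde O(T+d\sqrt T)$ offline labels match $T\ge d$ online labels, up to a constant factor in the regret (Theorem 2).
- The term $d\sqrt T$ is necessary throughout $d\lesssim T\lesssim d^2$, up to logarithms, even against algorithms with two batches (Theorem 3).
- With $K$ completions per prompt, $O((T+d^2)\log K)$ offline labels suffice (Theorem 1). The factor $\log K$ cannot be removed.

A union bound over $N$ prompts loses a factor $\log(NK)$, which can be of order $d$ for a rich prompt space. Our bounds hold uniformly in $N$.

## 2 Setting

### 2.1 Pools, Labels and Regret

We write $|x|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$. The letters $c,C$ denote positive universal constants that may change from line to line.

A *pool* consists of sets $\mathcal A_1,\dots,\mathcal A_N$ in the unit ball of $\mathbb R^d$, each with between $2$ and $K$ elements. The set $\mathcal A_n$ holds the embedded completions of prompt $n$. The available comparisons form the set $\mathcal B=\bigcup_n(\mathcal A_n-\mathcal A_n)$, which is symmetric and contains $0$. We assume that it spans $\mathbb R^d$.

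The reward parameter satisfies $|\theta|\le1$. A query $B_t\in\mathcal B$ returns a fresh label $Y_t\sim\mathrm{Ber}(\sigma(\langle\theta,B_t\rangle))$, where $\sigma$ is the sigmoid. Queries may be repeated. After $T$ queries, the algorithm outputs a *decision* $\hat a\in\prod_n\mathcal A_n$, whose simple regret is
$$R(\hat a,\theta)=\max_n\max_{a\in\mathcal A_n}\langle\theta,a-\hat a_n\rangle .$$

Algorithms may be randomized. An *online* algorithm knows the pool and may choose $B_t$ using earlier labels, so batched schemes are included. An *offline* algorithm chooses all its queries before seeing a label. For $\varepsilon\in(0,1]$, an algorithm is *$\varepsilon$-correct* if $\mathbb P_\theta(R(\hat a,\theta)\le\varepsilon)\ge 9/10$ whenever $|\theta|\le1$. We set $L=\log(ed/\varepsilon)$.

### 2.2 Designs

A *design* is a distribution $\pi$ on $\mathcal B$, with matrix $V(\pi)=\sum_b\pi(b)bb^\top$. Let $D$ be the least number such that $D\,V(\pi_D)\succeq I$ for some design $\pi_D$. Taking traces gives $D\ge d/4$. We call a pool *well conditioned* if $D=O(d)$.

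For a finite set $X$, let $\|x\|_X=\max_{b\in X}|\langle x,b\rangle|$, with value $0$ if $X$ is empty. For $A\succ0$ and a subspace $E$, let $\xi_{A,E}$ be the Gaussian vector on $E$ with density proportional to $e^{-x^\top Ax/2}$. We abbreviate $\xi_A=\xi_{A,\mathbb R^d}$, $g_E=\xi_{I,E}$ and $g=\xi_I$.

### 2.3 Parameter Estimation

We use weighted least squares on empirical logits. Its error is a small bias plus a term dominated by Gaussian noise.

**Lemma 1.** *Let $V(\pi)\succ0$ and $S\ge d$. There are a fixed list of at most $34S$ queries and an estimator $\hat\theta$ with the following property. For every $|\theta|\le1$, we have $\hat\theta=\theta+\beta+Z$, where $\beta$ is deterministic and, for every finite set $X$,*
$$\|\beta\|_{\mathcal B}\le \frac{Cd^{3/2}}S,\qquad \mathbb E\|Z\|_X\le \frac C{\sqrt S}\,\mathbb E\|\xi_{V(\pi)}\|_X .$$

All proofs are in Appendix A.

## 3 Offline and Online Algorithms

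### 3.1 Two Offline Policies

Our first policy uses the Gaussian width criterion of Katz-Samuels et al. (2020). In both policies, infima are taken over designs with $V(\pi)\succ0$.

> **Algorithm 1 (width design).** Input: the pool and $S$.
> 1. Choose $\pi$ so that $w(\pi)=\mathbb E\|\xi_{V(\pi)}\|_{\mathcal B}$ is at most twice its infimum.
> 2. Collect the labels and compute $\hat\theta$ as in Lemma 1.
> 3. Output $\hat a_n\in\arg\max_{a\in\mathcal A_n}\langle\hat\theta,a\rangle$.

**Theorem 1.** *Suppose that some online algorithm with budget $T$ is $\varepsilon$-correct on a pool. Then Algorithm 1, with a suitable $S$, is $\varepsilon$-correct on that pool and uses at most*
$$C\,(T+dD)\log K$$
*labels.*

At small budgets, estimating every reward gap is wasteful for two reasons. Since $|\theta|\le1$, nearby comparisons can share an answer. Errors on nearly tied pairs also cost almost nothing. Our second policy, for $K=2$, uses both facts. Call a set *$\eta$-separated* if its pairwise distances are at least $\eta$.

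> **Algorithm 2 (local width design).** Input: the pool $\mathcal A_n=\{a_n^1,a_n^2\}$, $S$ and $\varepsilon$.
> 1. Fix a maximal $64\varepsilon$-separated set $\mathcal N\subset\mathcal B$. Let $\mathcal N_\theta=\{b\in\mathcal N:|\langle\theta,b\rangle|\ge4\varepsilon\}$.
> 2. Choose $\pi$ so that $w_\varepsilon(\pi)=\max_{|\theta|\le1}\mathbb E\|\xi_{V(\pi)}\|_{\mathcal N_\theta}$ is at most twice its infimum.
> 3. Collect the labels and compute $\hat\theta$ as in Lemma 1.
> 4. Let $b_n$ be a point of $\mathcal N$ nearest to $a_n^1-a_n^2$. Output $a_n^1$ if $\langle\hat\theta,b_n\rangle\ge0$, and $a_n^2$ otherwise.

The next theorem is our main result.

**Theorem 2.** *Let $K=2$. Suppose that some online algorithm with budget $T\ge d$ is $\varepsilon$-correct on a pool. Then Algorithm 2, with a suitable $S$, is $68\varepsilon$-correct on that pool and uses at most*
$$C L^6\,\big(T+D\sqrt T\big)$$
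*labels.*

Theorem 2 also applies to any $K$ when the goal is to order all pairs of completions, since each pair can then be treated as a prompt. Neither design is built from the online algorithm. We make no claim about the cost of computing them.

### 3.2 What an Online Algorithm Reveals About Its Pool

In this subsection, assume that some online algorithm with budget $T$ is $\varepsilon$-correct. Given $\tau>0$, write $A_\pi=\tau I+TV(\pi)$.

A Gaussian prior on a subspace of small dimension fits inside the unit ball. Testing the algorithm against such a prior yields a good design for that subspace.

**Proposition 1.** *For every subspace $E$ and every $\tau\ge20\dim E$, some design $\pi$ satisfies*
$$\mathbb E\|\xi_{A_\pi,E}\|_{\mathcal B}\le C\varepsilon\sqrt{\log K}.$$

The case $E=\mathbb R^d$ gives Theorem 1. For Theorem 2 we can only afford $\tau\approx\sqrt T$, and the design in Proposition 1 then depends on $E$. However, $T$ queries can supply information larger than $\sqrt T$ in only $O(\sqrt T)$ directions. This lets us exchange the quantifiers.

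**Proposition 2.** *Let $K=2$, let $h\ge\sqrt T$ be an integer, and let $\tau=40h$. There is one design $\pi$ such that $\mathbb E\|\xi_{A_\pi,E}\|_{\mathcal B}\le C\varepsilon L$ for all subspaces $E$ with $\dim E\le h$.*

The scale $\sqrt T$ appears a second time because $T$ labels carry at most $\sqrt T$ nats about a parameter in the unit ball. This limits the entropy of the comparisons that any one parameter separates.

**Proposition 3.** *Let $K=2$, $|\theta|\le1$ and $\mathcal B_\theta=\{b\in\mathcal B:|\langle\theta,b\rangle|\ge4\varepsilon\}$. Every $64\varepsilon$-separated subset of $\operatorname{conv}\mathcal B_\theta$ has at most $\exp(CL^2\sqrt T)$ points.*

A geometric lemma combines the last two propositions into a bound on $w_\varepsilon$.

**Lemma 2.** *Let $h\ge1$ be an integer, and let $X$ be a symmetric set of at most $e^h$ vectors of norm at most $\rho$. Suppose that $\operatorname{conv}X$ is covered by at most $e^h$ balls of radius $\eta$, and that $\mathbb E\|g_F\|_X\le\omega$ whenever $\dim F\le h$. Then*
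$$\mathbb E\|g\|_X\le C(\eta\sqrt h+\omega)\log(2+\rho/\eta).$$

## 4 Lower Bound

We now show that both sources of extra cost are real.

**Theorem 3.**

*(a) Let $16/\sqrt d\le\varepsilon\le1/8$. There is a pool with $K=2$ and $D\le d$ on which a two-batch algorithm is $\varepsilon$-correct with $T=Cd\varepsilon^{-2}\log^2d$ labels. For every $\varepsilon'\in[\varepsilon,1/8]$, each $\varepsilon'$-correct offline algorithm on this pool needs at least $c\,d^{3/2}\varepsilon/\varepsilon'^2$ labels.*

*(b) Let $d\ge4$ and $\varepsilon\le d^{-1/2}$. There is a pool with $K=d+1$ and $D\le d$ on which an online algorithm is $\varepsilon$-correct with $T=Cd/\varepsilon^2\ge dD$ labels, while each $\varepsilon$-correct offline algorithm needs at least $cT\log K$.*

For $\varepsilon\le1/544$ and $\varepsilon'=68\varepsilon$, the bound in (a) is $cd\sqrt T/\log d$. This matches Theorem 2 up to logarithms. The saving from adaptivity is thus of order $1+d/\sqrt T$ in the worst case, falling from $\sqrt d$ at $T\approx d$ to $1$ at $T\approx d^2$. Part (b) is the classical multi-armed bandit separation, included to show that Theorem 1 is tight.

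## 5 Related Work

Offline design for preference data was studied by Mukherjee et al. (2024) and Scheid et al. (2024). The latter paper suggests the online and batched variants considered here. Das et al. (2024) give worst-case bounds for online selection under the same regret. Zhao and Jun (2026) consider pools of pairs and prove online guarantees that depend on the gaps of the true parameter. Our comparison instead fixes the pool and takes the worst parameter.

The closest work is that of Maiti, Xu and Jamieson (2026), on a single action set with Gaussian rewards and an unrestricted parameter. They characterize fixed designs by the Gaussian width and prove an $\Omega(d/\varepsilon^2)$ bound for adaptive algorithms. Together these imply the factor $\log K$ when $N=1$. They also obtain a polynomial gain from adaptivity on a union of orthogonal balls, by screening blocks with random sign vectors. Theorem 3(a) borrows the blocks and the screening. In our example each prompt has only two actions, and the gain comes from the norm constraint, which limits the number of active blocks. We know of no earlier counterpart to Theorem 2, or to Theorem 1 for arbitrary $N$ and $K$.

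Several tools come from elsewhere. Gaussian priors were used to limit the value of adaptivity in linear estimation by Kadane, Wasilkowski and Woźniakowski (1988). Lemma 4 adapts the optimality condition behind the $\ell$-position (Figiel and Tomczak-Jaegermann, 1979). The mixture bound in Lemma 5 follows Kakade and Ng (2004). The comparison of diameters in Proposition 3 comes from the entropy duality argument of Tomczak-Jaegermann (1987). Lemma 2 is related to the approximation bounds in Pisier (1989, Chapter 9), but needs entropy at only one scale. Its proof uses Maurey's sampling method.

## 6 Conclusion

On well-conditioned pools of pairs, $T$ online labels are worth at most $\tilde O(T+d\sqrt T)$ offline labels, and this bound is attained. The condition $T\ge d^2$ therefore marks a real transition. Above it, offline selection is optimal on every well-conditioned pool up to a factor $O(\log K)$. Below it, a second batch can save a polynomial factor. We leave open whether Theorem 2 extends to simple regret with $K\ge3$, and whether its logarithmic factors and constant loss in accuracy can be removed.

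## A Proofs

The standard results (B1)–(B7) are stated in Appendix B. We also use three elementary facts.

*Gaussian monotonicity.* We have $\operatorname{Var}\langle\xi_{A,E},y\rangle=\max_{x\in E}(2\langle x,y\rangle-x^\top Ax)$. The covariance of $\xi_{A,E}$ therefore decreases when $A$ increases on $E$ or when $E$ shrinks. By Jensen's inequality, every expected seminorm of a centered Gaussian vector is monotone in its covariance.

*Cost of regularization.* For $\pi'=(T\pi+\tau D\pi_D)/(T+\tau D)$, we have $A_\pi\preceq(T+\tau D)V(\pi')$. Hence, for every $X$,
$$\mathbb E\|\xi_{V(\pi')}\|_X\le\sqrt{T+\tau D}\;\mathbb E\|\xi_{A_\pi}\|_X.\tag{1}$$

*Divergences.* Let $\mathbb P_\theta$ be the law of the transcript, including the random seed. Since $\sigma'\le1/4$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_x)\le\tfrac18\,\mathbb E_\theta\sum_{t\le T}\langle\theta-x,B_t\rangle^2.\tag{2}$$

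In A.2–A.4 and A.6, an $\varepsilon$-correct online algorithm with budget $T$ is fixed.

### A.1 Proof of Lemma 1

Let $\pi_G$ be given by (B1). Apply (B2) to the vectors $(b,1)\in\mathbb R^{d+1}$ with weights $S(\pi+\pi_G)(b)$. This gives at most $8d$ nonzero weights $\alpha_b$ with
$$\sum_b\alpha_b\le18S,\qquad\sum_b\alpha_bbb^\top\succeq SV(\pi)+SV(\pi_G).$$
Query each $b$ in their support $m_b=\lceil\alpha_b+S/d\rceil$ times. The total is at most $34S$.

Let $\hat p_b$ be the mean label of $b$. Fix a $C^2$ function $f$ on $[0,1]$ that equals $\sigma^{-1}$ on $[\sigma(-2),\sigma(2)]$. Define
$$W=\sum_bm_bbb^\top,\qquad\hat\theta=W^{-1}\sum_bm_bf(\hat p_b)\,b,$$
and set $\beta=\mathbb E\hat\theta-\theta$ and $Z=\hat\theta-\mathbb E\hat\theta$.

By Taylor's formula, $\delta_b=\mathbb Ef(\hat p_b)-\langle\theta,b\rangle$ satisfies $|\delta_b|\le C/m_b$. Least squares is a projection, so $\beta^\top W\beta\le\sum_bm_b\delta_b^2\le Cd^2/S$. Also $b^\top W^{-1}b\le d/S$ for all $b\in\mathcal B$. Cauchy–Schwarz gives the bound on $\beta$.

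For $Z$, take an independent copy of the labels, marked by primes, and independent uniform signs $s_b,s_t$. Symmetrization and contraction (B5) give
$$\mathbb E\|Z\|_X\le C\,\mathbb E\Big\|\sum_bs_bm_b(\hat p_b-\hat p'_b)W^{-1}b\Big\|_X=C\,\mathbb E\Big\|\sum_ts_t(Y_t-Y'_t)W^{-1}B_t\Big\|_X .$$
The equality holds because both families of differences are independent and symmetric. By (B5) again, the last expression is at most $C\,\mathbb E\|\xi_W\|_X$. Finally, $W\succeq SV(\pi)$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

**Lemma 3.** *Some design $\pi_0$ satisfies $b^\top(I+TV(\pi_0))^{-1}b\le4\varepsilon^2$ for all $b\in\mathcal B$. Consequently,*
$$d\le4\varepsilon^2(T+D).\tag{3}$$

*Proof.* Let $\pi_0$ be the expected frequency of the queries under $\theta=0$, and let $A=I+TV(\pi_0)$. For $b\ne0$, put $s=(b^\top A^{-1}b)^{1/2}$ and $\theta=A^{-1}b/s$. Then $\theta^\top A\theta=1$, so $|\theta|\le1$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\theta})\le1/8$. By Pinsker's inequality, $\mathbb P_\theta$ and $\mathbb P_{-\theta}$ are within $1/2$ in total variation.

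Every decision satisfies $R(\hat a,\theta)+R(\hat a,-\theta)\ge\langle\theta,b\rangle=s$. If $s>2\varepsilon$, the two success events are disjoint, which forces total variation at least $4/5$. Hence $s\le2\varepsilon$. To get (3), multiply $A\preceq DV(\pi_D)+TV(\pi_0)$ by $A^{-1}$ and take traces. ∎

The next lemma provides one distribution over comparisons that certifies the width of every design.

**Lemma 4.** *Let $E$ be a subspace, $X$ a nonempty finite symmetric set, and $\mathcal M$ a compact convex set of positive definite matrices. Put $w=\min_{A\in\mathcal M}\mathbb E\|\xi_{A,E}\|_X$. There are a subspace $E_0\subset E$, of the same dimension as $\operatorname{span}P_EX$, and a distribution $\mu$ on $X$ with the following property. For every $A\in\mathcal M$, the vectors $\xi_{A,E_0}$ and $b\sim\mu$ can be coupled so that $\mathbb E\langle\xi_{A,E_0},b\rangle\ge w$.*

*Proof.* Regard matrices as quadratic forms on $E$ and elements of $X$ as linear forms on $E$. Choose coordinates on $E$ in which a minimizer is the identity. In these coordinates, let $E_0$ be the span of $X$ and let $g$ be standard Gaussian. Let $b(g)$ maximize $\langle g,b\rangle$ over $X$, and let $\mu$ be its law.

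Almost everywhere, $b(g)$ is the gradient of $\|\cdot\|_X$ at $g$. Thus $H=\mathbb E[b(g)g^\top]$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb E\|x+g\|_X$. It is symmetric and positive semidefinite, its range lies in $E_0$, and $\operatorname{tr}H=w$.

For $A\in\mathcal M$, the function $s\mapsto\mathbb E\|(I+s(A-I))^{-1/2}g\|_X$ on $[0,1]$ is minimal at $0$. By dominated convergence, its derivative there is $-\frac12\operatorname{tr}(H(A-I))$. Hence $\operatorname{tr}(HA)\le w$.

Let $\tilde A$ be the compression of $A$ to $E_0$, and take $\xi_{A,E_0}=\tilde A^{-1/2}P_{E_0}g$. Since $x^{-1/2}\ge(3-x)/2$ for $x>0$,
$$\mathbb E\langle\xi_{A,E_0},b(g)\rangle=\operatorname{tr}(H\tilde A^{-1/2})\ge\tfrac32w-\tfrac12\operatorname{tr}(HA)\ge w.\qquad∎$$

**Proof of Proposition 1.** Assume $E\neq\{0\}$. Draw $\theta$ with the law of $\xi_{A_{\pi_0},E}$ and run the algorithm. By Lemma 3, $\operatorname{Var}\langle\theta,b\rangle\le4\varepsilon^2$ for all $b\in\mathcal B$. Also $\mathbb E|\theta|^2\le1/20$, so $R=R(\hat a,\theta)$ satisfies $\mathbb P(R>\varepsilon)\le3/20$.

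*A Gaussian posterior.* A standard logistic variable has the law of $z/\sqrt\zeta$, where $z$ is standard normal, $1/\zeta=2\sum_{j\ge1}e_j/j^2$, and the $e_j$ are standard exponentials, all independent (Andrews and Mallows, 1974). Indeed, both have characteristic function $\prod_j(1+t^2/j^2)^{-1}$. Since $\zeta\le2/(e_1+e_2)$, we have $\mathbb E\zeta\le2$.

Using independent copies $(z_t,\zeta_t)$, generate the labels as
$$Y_t=\mathbf 1\{O_t>0\},\qquad O_t=\langle\theta,B_t\rangle+z_t/\sqrt{\zeta_t}.$$
Let $\mathcal G$ be generated by the seed and all the $(\zeta_t,O_t)$. The decision is $\mathcal G$-measurable. By Bayes' formula, given $\mathcal G$ the parameter has the law of $\bar\theta+\xi_{A,E}$, where
$$\bar\theta=\mathbb E[\theta\mid\mathcal G],\qquad A=A_{\pi_0}+\sum_t\zeta_tB_tB_t^\top .$$
Let $\mathcal M=\{A_{\pi_0}+40TV(\pi):\pi\text{ a design}\}$. Since $0\in\mathcal B$, we have $A\in\mathcal M$ whenever $\sum_t\zeta_t\le40T$. This fails with probability at most $1/20$.

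*From width to regret.* Apply Lemma 4 with $X=\mathcal B$, so that $E_0=E$, and obtain $w$ and $\mu$. For each $b\in\mathcal B$, fix a prompt $n=n(b)$ and $a,a'\in\mathcal A_n$ with $b=a-a'$. Let $\Delta_n(x)=\|x\|_{\mathcal A_n-\mathcal A_n}$. For every vector $\xi$,
$$\begin{aligned}R(\hat a,\bar\theta+\xi)+R(\hat a,\bar\theta-\xi)&\ge\langle\bar\theta+\xi,a-\hat a_n\rangle+\langle\bar\theta-\xi,a'-\hat a_n\rangle\\&\ge\langle\xi,b\rangle-2\Delta_n(\bar\theta).\end{aligned}$$
On the event $A\in\mathcal M$, average this over the coupling of Lemma 4. We get
$$2\,\mathbb E[R\mid\mathcal G]\ge w-2U,\qquad U=\sum_b\mu(b)\Delta_{n(b)}(\bar\theta).$$

The distribution $\mu$ does not depend on the data. Jensen's inequality and (B4) therefore give
$$\mathbb EU\le\max_n\mathbb E\Delta_n(\theta)\le4\varepsilon\sqrt{\log K}.$$
Thus $U>80\varepsilon\sqrt{\log K}$ with probability at most $1/20$. By (B4) we also have $\operatorname{Var}(R\mid\mathcal G)\le4\varepsilon^2$, so $\mathbb E[R\mid\mathcal G]>R+4\varepsilon$ with probability at most $1/4$.

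The four exceptional events have total probability at most $1/2$. Any outcome outside them shows that $w\le10\varepsilon+160\varepsilon\sqrt{\log K}$. Finally, $A_{\pi_0}+40TV(\pi)\preceq41A_{(\pi_0+40\pi)/41}$, and Gaussian monotonicity concludes. ∎

**Proof of Theorem 1.** Take $E=\mathbb R^d$, $\tau=20d$ and $S_0=T+20dD$. By Proposition 1 and (1), the design of Algorithm 1 has $w(\pi)\le C\varepsilon\sqrt{S_0\log K}$. Since $d\le\sqrt{S_0}$, (3) gives $d^{3/2}\le2\varepsilon S_0$.

Let $S$ be a large constant times $S_0\log K$. Lemma 1 gives $\|\beta\|_{\mathcal B}\le\varepsilon/2$ and $\mathbb E\|Z\|_{\mathcal B}\le\varepsilon/20$. The greedy decision has regret at most $\|\hat\theta-\theta\|_{\mathcal B}$, so Markov's inequality concludes. ∎

### A.3 Proof of Proposition 2

Write $\|\cdot\|=\|\cdot\|_{\mathcal B}$, and let $\kappa=C\varepsilon$ be the bound of Proposition 1 for $K=2$. Call a subspace $F$ *heavy* if $1\le\dim F\le h$ and every subspace $F'\subset F$ with $\dim F'\ge\frac12\dim F$ satisfies $\mathbb E\|g_{F'}\|>\kappa\sqrt{2\tau}$.

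*Step 1: pairwise orthogonal heavy subspaces have total dimension less than $h$.* Otherwise some of them, $F_1,\dots,F_m$, have a sum $E$ with $h\le\dim E\le2h$. Let $\pi$ be the design of Proposition 1 for $E$. Then
$$\sum_i\operatorname{tr}\big(P_{F_i}TV(\pi)\big)\le4T\le4h\dim E,$$
so some $i$ has $\operatorname{tr}(P_{F_i}TV(\pi))\le4h\dim F_i$. At most a tenth of the eigenvalues of the compression of $TV(\pi)$ to $F_i$ exceed $\tau=40h$. On the span $F'$ of the other eigenvectors, $A_\pi\preceq2\tau I$. Therefore
$$\mathbb E\|g_{F'}\|\le\sqrt{2\tau}\,\mathbb E\|\xi_{A_\pi,F'}\|\le\sqrt{2\tau}\,\mathbb E\|\xi_{A_\pi,E}\|\le\kappa\sqrt{2\tau}.$$
This contradicts the heaviness of $F_i$.

*Step 2: outside one subspace, regularization suffices.* Let $G$ be the sum of a maximal orthogonal family of heavy subspaces. Then $\dim G<h$, and $G^\perp$ contains no heavy subspace. By repeatedly splitting off at least half the dimension, any $F\subset G^\perp$ with $\dim F\le h$ becomes an orthogonal sum of at most $1+\log_2d$ subspaces $F'$ with $\mathbb E\|g_{F'}\|\le\kappa\sqrt{2\tau}$. Hence $\mathbb E\|g_F\|\le C\varepsilon L\sqrt\tau$.

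For any design $\pi$ and any $E$ with $\dim E\le h$, the vector $P_{G^\perp}\xi_{A_\pi,E}$ lives on such an $F$ and has covariance at most $P_F/\tau$. Thus
$$\mathbb E\|P_{G^\perp}\xi_{A_\pi,E}\|\le C\varepsilon L.\tag{4}$$

*Step 3: a design for $G$.* Let $\pi$ minimize $\mathbb E\|P_G\xi_{A_\pi}\|$, with minimum $w$. Apply Lemma 4 on $\mathbb R^d$ with $X=P_G\mathcal B$ and the family of all $A_{\pi'}$. It gives a subspace $E_0$ of dimension $\dim G$ such that $w\le\mathbb E\|P_G\xi_{A_{\pi'},E_0}\|$ for every design $\pi'$.

Take for $\pi'$ the design of Proposition 1 for $E_0$. The triangle inequality and (4) give $w\le\kappa+C\varepsilon L$. Finally, for every $E$ with $\dim E\le h$, Gaussian monotonicity and (4) give
$$\mathbb E\|\xi_{A_\pi,E}\|\le\mathbb E\|P_G\xi_{A_\pi}\|+\mathbb E\|P_{G^\perp}\xi_{A_\pi,E}\|\le C\varepsilon L.\qquad∎$$

### A.4 Proof of Proposition 3

Call a decision *valid* for a parameter if its regret is at most $\varepsilon$.

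**Lemma 5.** *For every finite family of parameters in the unit ball, some decision is valid for at least a fraction $e^{-2\sqrt T}$ of them.*

*Proof.* Let $\gamma_y$ be the Gaussian law with mean $y$ and covariance $I/\sqrt T$, and let $\bar{\mathbb P}=\int\mathbb P_x\,d\gamma_0(x)$. Change the mixing measure to $\gamma_\theta$ and apply Jensen's inequality. Together with (2) and $|B_t|\le2$, this gives
$$\mathrm{KL}(\mathbb P_\theta\|\bar{\mathbb P})\le\mathrm{KL}(\gamma_\theta\|\gamma_0)+\int\mathrm{KL}(\mathbb P_\theta\|\mathbb P_x)\,d\gamma_\theta(x)\le\frac{\sqrt T}2+\frac{4T}{8\sqrt T}=\sqrt T$$
for $|\theta|\le1$. By (B3), the largest valid fraction $q$ satisfies $0.9\log(1/q)\le\sqrt T+\log2$. ∎

**Proof of Proposition 3.** Let $Q\subset\operatorname{conv}\mathcal B_\theta$ be $64\varepsilon$-separated, with at least two points. Let $r$ be its Euclidean diameter and $s$ its diameter for $\|\cdot\|_{\mathcal B_\theta}$. For $v,v'\in Q$,
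$$|v-v'|^2=\langle v-v',v\rangle-\langle v-v',v'\rangle\le2\|v-v'\|_{\mathcal B_\theta}.$$
Hence
$$(64\varepsilon)^2\le r^2\le2s\le16.\tag{5}$$

We find a large subset of $Q$ with smaller $s$, using $\theta$ to shift the decision thresholds. Fix $v_0\in Q$. For each level $t\in\{4\varepsilon,8\varepsilon,16\varepsilon,\dots\}$ with $t\le2$, define
$$\theta_v^{t,\pm}=\frac{2\varepsilon}t\,\theta\pm\frac{16\varepsilon}s\,(v-v_0),\qquad v\in Q.$$
By (5), these vectors have norm at most $\frac12+32\varepsilon/r\le1$.

There are at most $4L$ pairs $(t,\pm)$. Apply Lemma 5 to each in turn, keeping the indices $v$ for which the decision is valid. We obtain $Q'\subset Q$ with $|Q'|\ge e^{-8L\sqrt T}|Q|$ such that, for each $(t,\pm)$, one decision is valid for all $\theta_v^{t,\pm}$ with $v\in Q'$.

Let $b\in\mathcal B_\theta$. Up to a change of sign, $t\le\langle\theta,b\rangle<2t$ for some level $t$. Since $K=2$, a decision picks one of the two completions whose difference is $b$. So, for each sign, the numbers $\langle\theta_v^{t,\pm},b\rangle$ with $v\in Q'$ are either all at most $\varepsilon$ or all at least $-\varepsilon$. Put $u_v=\langle v-v_0,b\rangle\in[-s,s]$. There are three cases.

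- If the numbers with sign $+$ are all at most $\varepsilon$, then all $u_v\in[-s,-s/16]$.
- If the numbers with sign $-$ are all at most $\varepsilon$, then all $u_v\in[s/16,s]$.
- Otherwise both families are at least $-\varepsilon$, and all $|u_v|\le5s/16$.

Thus $Q'$ has $\|\cdot\|_{\mathcal B_\theta}$-diameter at most $15s/16$. Repeat the construction with $Q'$ in place of $Q$. By (5), a single point remains after at most $CL$ rounds. Hence $\log|Q|\le CL^2\sqrt T$. ∎

### A.5 Proof of Lemma 2

Put $\Omega=\eta\sqrt h+\omega$. Let $x_0\in X$, and let $U\subset X$ be an $r/2$-separated set of at least two points, all within distance $r$ of $x_0$. We first prove that
$$r\sqrt{\log|U|}\le C\Omega.\tag{6}$$
Let $Y=\{\pm(x-x_0)/2:x\in U\}\subset\operatorname{conv}X$, $\ell=\log(2|U|)\le2h$ and $w=\mathbb E\|g\|_Y$. Sudakov's inequality gives $w\ge cr\sqrt\ell$, so it suffices to show that $w\le C\Omega$.

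*A part of low rank.* Set $\lambda=4h/w$. Let $\Phi(g)=\lambda v(g)$ be the Euclidean projection of $g$ onto the polytope $\lambda\operatorname{conv}Y$. The map $\Phi$ is odd and $1$-Lipschitz. Almost everywhere, its derivative $\Phi'$ is the orthogonal projection onto the direction space of a face. Gaussian integration by parts gives
$$\mathbb E\operatorname{rank}\Phi'(g)=\mathbb E\langle g,\Phi(g)\rangle\le\lambda w=4h.$$
A subspace of dimension $q$ is an orthogonal sum of at most $1+q/h$ subspaces of dimension at most $h$. With $g'$ an independent copy of $g$, (B6) therefore gives
$$\mathbb E\|\Phi(g)\|_Y\le2\,\mathbb E\|\Phi'(g)g'\|_Y\le10\omega.$$
By optimality of the projection, $\langle g-\Phi(g),y-v\rangle\le0$ for all $y\in Y$. Hence $\|g-\Phi(g)\|_Y=\langle g,v\rangle-\lambda|v|^2$, and
$$w\le10\omega+\mathbb E\big[\langle g,v\rangle-\lambda|v|^2\big].\tag{7}$$

*A part of low entropy.* Let $m=\lceil16hr^2/w^2\rceil$. Then $m\ell\le Ch$, because $\ell\le2h$ and $w\ge cr\sqrt\ell$. Given $g$, let $\tilde v$ be the average of $m$ independent random elements of $Y$ with mean $v$. Replacing $v$ by $\tilde v$ lowers the expectation in (7) by at most $\lambda r^2/m\le w/4$.

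The vector $\tilde v$ takes at most $e^{m\ell}$ values. Assign to each value a center $z$ of the given cover with $|\tilde v-z|\le\eta$. Then $|\tilde v|^2\ge|z|^2/2-\eta^2$, and (B4) gives
$$\mathbb E\big[\langle g,\tilde v\rangle-\lambda|\tilde v|^2\big]\le\eta\sqrt{2m\ell}+\lambda\eta^2+\mathbb E\max_z\big[\langle g,z\rangle-\tfrac\lambda2|z|^2\big].$$
There are at most $e^h$ centers, and each satisfies $\mathbb E\exp(\lambda\langle g,z\rangle-\lambda^2|z|^2/2)=1$. The last term is therefore at most $h/\lambda=w/4$. Substituting in (7),
$$\frac w2\le10\omega+C\eta\sqrt h+\frac{4h\eta^2}w .$$
This implies $w\le C\Omega$ and proves (6).

*Chaining.* Let $M(r)$ be the least number of balls of radius $r$, centered in $X$, that cover $X$. By (6), $\log M(r/2)\le\log M(r)+C\Omega^2/r^2$. Since $M(r)=1$ for $r\ge2\rho$, summing over dyadic scales gives $\log M(r)\le C\Omega^2/r^2$. We also have $\log M(r)\le h$. In Dudley's integral, use the second bound for $r\le\eta$ and the first for $\eta<r\le2\rho$. ∎

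### A.6 Proof of Theorem 2

Choose $h=\lceil CL^2\sqrt T\rceil\ge\sqrt T$ so that the bound of Proposition 3 is at most $e^h/2$. Let $\tau=40h$, and let $A=A_\pi$ be given by Proposition 2.

Fix $|\theta|\le1$ with $\mathcal N_\theta$ nonempty, and put $X=A^{-1/2}(\mathcal N_\theta\cup-\mathcal N_\theta)$. We check the hypotheses of Lemma 2.

- The set $\mathcal N_\theta$ is a $64\varepsilon$-separated subset of $\mathcal B_\theta$, so $|X|\le e^h$. Since $A\succeq\tau I$, we may take $\rho=2/\sqrt\tau$.
- A maximal $64\varepsilon$-separated subset of $\operatorname{conv}\mathcal B_\theta$ is a cover at that radius. Hence $\operatorname{conv}X$ is covered by at most $e^h$ balls of radius $\eta=64\varepsilon/\sqrt\tau$.
- The vector $A^{-1/2}g_F$ has the law of $\xi_{A,A^{-1/2}F}$. By Proposition 2, we may take $\omega=C\varepsilon L$.

Lemma 2 gives $\mathbb E\|\xi_A\|_{\mathcal N_\theta}\le C\varepsilon L^2$, uniformly in $\theta$. Let $S_0=T+\tau D$. By (1), the design chosen by Algorithm 2 has $w_\varepsilon\le C\varepsilon L^2\sqrt{S_0}$. Moreover, (3) and $d\le\min(T,4D)$ give
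$$d^{3/2}\le2\varepsilon d(\sqrt D+\sqrt T)\le12\varepsilon D\sqrt T\le\varepsilon S_0 .$$

Let $S$ be a large constant times $L^4S_0$, so that $S\le CL^6(T+D\sqrt T)$. By Lemma 1 and Markov's inequality, $\|\hat\theta-\theta\|_{\mathcal N_\theta}\le2\varepsilon$ with probability at least $9/10$.

On this event, consider a prompt with $|\langle\theta,a_n^1-a_n^2\rangle|>68\varepsilon$. The point $b_n$ is within $64\varepsilon$ of $a_n^1-a_n^2$. So $b_n\in\mathcal N_\theta$, and $\langle\theta,b_n\rangle$ has the sign of the reward gap. The number $\langle\hat\theta,b_n\rangle$ has the same sign, and the better completion is chosen. Every other prompt has regret at most $68\varepsilon$. ∎

### A.7 Proof of Theorem 3

**(a)** Let $k=\lceil\varepsilon\sqrt d\rceil\ge16$. Form $J=\lfloor d/k\rfloor\ge d/(2k)$ disjoint blocks of $k$ coordinates. Let $\mathcal U_j$ be the set of vectors with entries $\pm k^{-1/2}$ on block $j$ and zero elsewhere. The pool consists of the prompts $\{0,u\}$ for $u\in\bigcup_j\mathcal U_j$, and the prompts $\{0,e_i\}$ for the basis vectors $e_i$. Then $D\le d$. Write $\theta^{(j)}$ for the restriction of $\theta$ to block $j$.

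*The online algorithm.* By Hoeffding's inequality, $C\alpha^{-2}\log d$ labels estimate any $\langle\theta,b\rangle$ within $\alpha\le1$, with failure probability at most $d^{-10}$.

In the first batch, estimate every coordinate within $\varepsilon$. This settles the prompts $\{0,e_i\}$. For each block, also draw $C\log d$ uniform vectors $u\in\mathcal U_j$ and estimate each $\langle\theta,u\rangle$ within $\varepsilon/(8\sqrt k)$. Flag the block if some estimate exceeds $\varepsilon/(4\sqrt k)$ in absolute value. This batch uses at most $Cd\varepsilon^{-2}\log^2d$ labels.

By the Paley–Zygmund inequality, each draw satisfies $|\langle\theta,u\rangle|\ge|\theta^{(j)}|/(2\sqrt k)$ with probability at least $3/16$. By Hoeffding's inequality, it satisfies $|\langle\theta,u\rangle|\le C|\theta^{(j)}|\sqrt{(\log d)/k}$ except with probability $d^{-10}$. So, with probability at least $19/20$, all estimates are accurate, every block with $|\theta^{(j)}|>\varepsilon$ is flagged, and every flagged block has $|\theta^{(j)}|\ge c\varepsilon/\sqrt{\log d}$. Since $|\theta|\le1$, at most $C\varepsilon^{-2}\log d$ blocks are then flagged. If more are flagged, stop and output any decision.

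In the second batch, estimate each coordinate of each flagged block within $\varepsilon/\sqrt k$. This costs at most
$$Ck^2\varepsilon^{-4}\log^2d\le Cd\varepsilon^{-2}\log^2d$$
labels and fails with probability at most $1/20$. Each flagged $\theta^{(j)}$ is now known within $\varepsilon$, so greedy choices have regret at most $\varepsilon$ there. On unflagged blocks, any choice has regret at most $|\theta^{(j)}|\le\varepsilon$.

*Offline algorithms.* Consider an $\varepsilon'$-correct offline algorithm with budget $T'$. The law of its queries does not depend on $\theta$, so some block $j$ satisfies $\mathbb E\sum_t|B_t^{(j)}|^2\le T'/J$. Take the parameters $8\varepsilon'u$ with $u\in\mathcal U_j$. By (2), their average divergence to $\mathbb P_0$ is at most $8\varepsilon'^2T'/(Jk)\le16\varepsilon'^2T'/d$.

Suppose that $u,u'\in\mathcal U_j$ differ in more than $k/4$ coordinates. Let $x\in\mathcal U_j$ agree with $u$ on those coordinates and on half of the others, rounded down. Then $\langle u,x\rangle>1/8$ and $\langle u',x\rangle<-1/8$. No choice on the prompt $\{0,x\}$ has regret at most $\varepsilon'$ for both parameters.

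Each decision thus has regret at most $\varepsilon'$ only within a Hamming ball of radius $k/4$, which holds at most a fraction $e^{-k/8}$ of $\mathcal U_j$. By (B3),
$$16\varepsilon'^2T'/d\ge0.9\,k/8-\log2\ge k/20 .$$
Hence $T'\ge d^{3/2}\varepsilon/(320\varepsilon'^2)$.

**(b)** Take the single prompt $\{0,e_1,\dots,e_d\}$. Comparing each completion $a$ with $0$ gives Bernoulli arms with means $\sigma(\langle\theta,a\rangle)$. Applying (B7) with accuracy $\sigma'(1)\varepsilon$ gives the online bound.

For an offline algorithm with budget $T'$, take the parameters $2\varepsilon e_i$. Each decision is valid for at most one of them. By (2), their average divergence to $\mathbb P_0$ is at most $\varepsilon^2T'/d$. Then (B3) gives $T'\ge0.4\,d\varepsilon^{-2}\log d$. ∎

## B Supplementary Theorems

**(B1) Kiefer and Wolfowitz (1960).** Some design $\pi_G$ satisfies $b^\top V(\pi_G)^{-1}b\le d$ for all $b\in\mathcal B$.

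**(B2) Batson, Spielman and Srivastava (2012).** Let $M$ be a finite nonnegative combination of matrices $x_ix_i^\top$ with $x_i\in\mathbb R^q$. Some nonnegative combination $M'$ of at most $4q$ of them satisfies $M\preceq M'\preceq9M$.

**(B3) Fano's inequality.** Consider a finite family of parameters such that each output succeeds for at most a fraction $q$ of them. If an algorithm succeeds with probability at least $0.9$ for each parameter, then for every law $\bar{\mathbb P}$,
$$0.9\log(1/q)\le\log2+\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_\theta\|\bar{\mathbb P}).$$

**(B4) Gaussian maxima** (Boucheron, Lugosi and Massart, 2013). The maximum of $q$ jointly Gaussian variables with variances at most $s^2$ has variance at most $s^2$. If they are centered, its mean is at most $s\sqrt{2\log q}$. For a finite set $X$ with covering numbers $M(r)$ and an $r_0$-separated subset $U$, the inequalities of Sudakov and Dudley state that
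$$cr_0\sqrt{\log|U|}\le\mathbb E\max_{x\in X}\langle g,x\rangle\le C\int_0^\infty\sqrt{\log M(r)}\,dr .$$

**(B5) Contraction** (Ledoux and Talagrand, 1991, Chapter 4). Let $s_i$ be independent uniform signs, let $z_i$ be independent standard normals, and let $|\alpha_i|\le1$. For any seminorm and any vectors $x_i$,
$$\mathbb E\Big\|\sum_i\alpha_is_ix_i\Big\|\le\mathbb E\Big\|\sum_is_ix_i\Big\|\le2\,\mathbb E\Big\|\sum_iz_ix_i\Big\| .$$

**(B6) Maurey–Pisier inequality** (Pisier, 1986). Let $\Phi:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $g,g'$ be independent standard Gaussian vectors. For any seminorm, $\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|\le2\,\mathbb E\|\Phi'(g)g'\|$.

**(B7) Median elimination** (Even-Dar, Mannor and Mansour, 2002). Among $q$ Bernoulli arms, $Cq/\alpha^2$ adaptive samples suffice to find an arm whose mean is within $\alpha\in(0,1]$ of the best, with probability at least $0.9$.
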